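# A Short Proof of Source-Channel Separation for Conditionally Independent Sources Over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of two discrete memoryless sources over a discrete memoryless multiple access channel with receiver side information is revisited. Gündüz, Erkip, Goldsmith and Poor showed that separate source and channel coding is optimal when the sources are independent given the side information. A short, self-contained proof of their theorem is given. One application of Markov's inequality yields both the source code and the channel code, and one chain of entropy inequalities yields every converse bound. Neither typical sequences nor earlier coding theorems are used. The same two steps cover independent sources and the compound multiple access channel. For the compound channel, the converse assumes either that the sources are independent given information common to all receivers, or that there is no multiple access interference.

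## I. Introduction

For one memoryless source and one memoryless channel, nothing is lost by compressing first and protecting against noise afterwards [2]. This principle fails over a multiple access channel (MAC). Correlated sources allow the transmitters to correlate their inputs, and compression discards that resource [3].

Gündüz, Erkip, Goldsmith and Poor [1] found a source structure that restores the principle for every discrete memoryless MAC. Their central result [1, Th. 5.2] states that separation is optimal if the two sources are independent given the receiver's side information. They obtained companion results for independent sources and for the compound MAC, in which several receivers each want both sources.

The direct part of that theorem is proved in [1] by invoking the Slepian-Wolf theorem and the MAC coding theorem. The compound MAC requires a further typicality analysis. The converses are derived separately for different constraints and source structures. This raises two questions:

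1. Can the source code, the channel code and the joint code all be obtained from one elementary estimate?
2. Can one converse serve all the constraints and all the source structures?

We answer both affirmatively for the following results of [1], all of which concern finite alphabets and memoryless sources and channels.

- For the MAC, we prove the separation theorem [1, Th. 5.2] at full strength, including the bound on the time-sharing alphabet. The same proof gives the version for independent sources [1, Th. 5.3]. The whole argument is contained in Sections III and V.
- For the compound MAC with $K$ receivers, we prove the sufficient conditions of [1, Th. 6.2] for arbitrary sources. We show that their non-strict form is necessary if the sources are independent given a common part of the side information, or if there is no multiple access interference. This contains [1, Ths. 6.3–6.5]. The time-sharing variable needs at most $2K$ values.

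Beyond basic properties of entropy, we use only the inequalities of Markov and Fano, the weak law of large numbers, and elementary convexity.

Section II places the proof among earlier arguments. Section III contains the random coding lemma and Section IV the model. Sections V and VI treat the MAC and the compound MAC. Section VII concludes, and the Appendix proves the bound $2K$.

## II. Prior Work

The classical ingredients of [1] are the Slepian-Wolf theorem [4], the MAC coding theorem [5], [6], and Tuncel's scheme for broadcasting with side information [7]. We follow the terminology of [7] and [1]. *Informational separation* means that a stand-alone source code followed by a stand-alone channel code is optimal. *Operational separation* allows joint decoding, while the optimality conditions still compare a source quantity with a channel quantity. Lossy versions of [1, Th. 5.2] appear in [8]. Separation for independent sources over general networks is proved in [9] by a reduction to channel coding.

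Random coding without typical sets is old. The three types of error of a maximum likelihood MAC decoder are analyzed in [10]. Bounds for maximum a posteriori (MAP) decoding of joint source-channel codes are given in [11], and for the MAC in [12], [13]. The Poisson matching lemma [14] offers another route. Closest to our Lemma 3.1 is the one-shot bound of Yassaee, Aref and Gohari [15], which uses a randomized decoder and Jensen's inequality, and is then loosened with a threshold parameter. Lemma 3.1 is a cruder relative of these bounds, and we claim no novelty for the technique. It needs no randomized decoder, threshold or exponent optimization, and it is stated so that the source and the channel contribute separate factors.

The converse borrows from [1] the idea of placing the whole side information sequence in the time-sharing variable. The saving comes from conditioning on the other *source* instead of the other *codeword*, as in cut-set bounds [16] and in the two-way channel bound of [1]. The resulting chain holds for arbitrary sources, and the hypothesis on the sources enters only once, afterwards.

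The shortest route to the theorem that we can assemble from the literature combines [15] with the converse in [1]. Our gain over that route is one of economy, with a single short computation in each direction, rather than a new inequality.

## III. Preliminaries

### A. Notation

All alphabets are finite, and logarithms are to base 2. The letter $A$ ranges over the three nonempty subsets of $\{1,2\}$, abbreviated $1$, $2$ and $12$ in subscripts. We write $S=(S_1,S_2)$ and $S_A=(S_i)_{i\in A}$, with $S_\emptyset$ constant, and likewise for $X$.

An *input distribution* is a distribution of the form $p(q)p(x_1|q)p(x_2|q)$. Given sources and side information $(S,W)$, a channel $p(y|x_1,x_2)$ and an input distribution, put

$$H_A=H(S_A|S_{A^c},W),\qquad I_A=I(X_A;Y|X_{A^c},Q).$$

The chain rule gives

$$H_{12}-H_1-H_2=I(S_1;S_2|W)\ge 0,\qquad I_1+I_2-I_{12}=I(X_1;X_2|Y,Q)\ge 0. \tag{1}$$

### B. A Random Coding Lemma

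Consider one use of an arbitrary source $p(s,w)$ and an arbitrary channel $p(y|x_1,x_2)$. Fix an input distribution and generate a codebook independently of $(S,W)$, as follows. First draw $Q$. Then, for $i=1,2$ and every value $s_i$, draw a codeword $x_i(s_i)$ from $p(x_i|Q)$, all independently given $Q$.

Transmitter $i$ sends $X_i=x_i(S_i)$. The receiver observes $(Y,W)$ and outputs a maximizer of

$$L(s)=p(s,W)\,p\big(Y\,|\,x_1(s_1),x_2(s_2)\big).$$

Under this construction, $(Q,X,Y)$ is independent of $(S,W)$ and has law $p(q)p(x_1|q)p(x_2|q)p(y|x)$. Define the *source factor* and the *channel factor* by

$$\alpha_A=\frac{1}{p(S_A|S_{A^c},W)},\qquad \beta_A=\frac{p(Y|X_{A^c},Q)}{p(Y|X)}.$$

**Lemma 3.1.** The error probability, averaged over the codebook, is at most $\mathbb E\min\{1,\sum_A\alpha_A\beta_A\}$.

*Proof.* Condition on $G=(S,W,Q,X,Y)$, which fixes $L(S)=p(S,W)p(Y|X)>0$. Let $s$ differ from $S$ exactly in the coordinates in $A$. The codewords $x_i(s_i)$, $i\in A$, were not sent, so given $G$ they are still independent with laws $p(x_i|Q)$. Therefore

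$$\mathbb E[L(s)|G]=p(s,W)\,p(Y|X_{A^c},Q).$$

The sum of this quantity over all such $s$ is at most

$$p(S_{A^c},W)\,p(Y|X_{A^c},Q)=\alpha_A\beta_A\,L(S).$$

An error requires $\sum_{s\ne S}L(s)\ge L(S)$. By Markov's inequality, $\Pr\{\text{error}\,|\,G\}\le\sum_A\alpha_A\beta_A$. This probability is also at most $1$, and we average over $G$. ∎

The error probability therefore vanishes whenever every product $\alpha_A\beta_A$ tends to zero in probability.

Suppose that the source in the lemma consists of $m$ independent copies of $(S,W)$. Then $\log\alpha_A$ is a sum of $m$ independent and identically distributed (i.i.d.) terms with mean $H_A$. Similarly, for $n=bm$ uses of a memoryless channel with an i.i.d. input distribution, $\log\beta_A$ is a sum of $n$ i.i.d. terms with mean $-I_A$. In these two cases the weak law gives, respectively,

$$\frac1m\log\alpha_A\to H_A,\qquad \frac1m\log\beta_A\to -bI_A\qquad\text{in probability.} \tag{2}$$

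## IV. System Model

There are two transmitters and $K$ receivers. The sources and the side information $(S_1,S_2,W_1,\dots,W_K)$ are i.i.d. over time. The channel $p(y_1,\dots,y_K|x_1,x_2)$ is memoryless.

Transmitter $i$ maps $S_i^m$ to a codeword $X_i^n$. Receiver $k$ estimates $(S_1^m,S_2^m)$ from $(Y_k^n,W_k^m)$. Let $P_e$ be the probability that at least one receiver errs. The case $K=1$ is the MAC, and the case $K=2$ is the compound MAC of [1].

**Definition 4.1.** A rational source-channel rate $b>0$ is *achievable* if codes with $n/m=b$ can make $P_e$ arbitrarily small.

Limits in $m$ are taken along values for which $bm$ is an integer.

## V. Multiple Access Channel

Here $K=1$, and we drop the receiver index.

**Theorem 5.1.** For arbitrary $p(s_1,s_2,w)$, the rate $b$ is achievable by separate source and channel codes if some input distribution satisfies

$$\begin{aligned}
H(S_1|S_2,W)&<b\,I(X_1;Y|X_2,Q),\\
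H(S_2|S_1,W)&<b\,I(X_2;Y|X_1,Q),\\
H(S_1,S_2|W)&<b\,I(X_1,X_2;Y|Q).
\end{aligned}\tag{3}$$

Conversely, suppose that $S_1-W-S_2$ is a Markov chain, or that $S_1$ and $S_2$ are independent. If $b$ is achievable, then (3) holds with $\le$ in place of $<$ for an input distribution with $|\mathcal Q|\le4$. Informational separation is thus optimal in both cases.

In the Markov case, the left-hand sides of (3) equal $H(S_1|W)$, $H(S_2|W)$ and their sum, so the statement is [1, Th. 5.2]. In the independent case it is [1, Th. 5.3].

*Proof.* Condition (3) reads $H_A<bI_A$ for all $A$. For the direct part, choose $R_1,R_2$ such that $R_A=\sum_{i\in A}R_i$ satisfies

$$H_A<R_A<bI_A\qquad\text{for all }A. \tag{4}$$

This is possible. As each $R_i$ ranges over $(H_i,bI_i)$, their sum covers $(H_1+H_2,\,bI_1+bI_2)$, which contains $(H_{12},bI_{12})$ by (1). Let $M_i=\lceil 2^{mR_i}\rceil$ and $M_A=\prod_{i\in A}M_i$.

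*Channel code:* Apply Lemma 3.1 to $n$ uses of the channel, with two independent uniform messages of sizes $M_1,M_2$ as the sources and no side information. Then $\alpha_A=M_A$, and by (2),

$$\tfrac1m\log(\alpha_A\beta_A)\to R_A-bI_A<0.$$

We can therefore fix channel codes whose average error probability $\epsilon_c$ tends to zero.

*Source code:* Apply Lemma 3.1 to $(S^m,W^m)$ and the noiseless channel $Y=(X_1,X_2)$, with $X_i$ uniform on $\{1,\dots,M_i\}$ and $Q$ constant. The codewords are now random bin indices. Then $\beta_A=1/M_A$, and by (2),

$$\tfrac1m\log(\alpha_A\beta_A)\to H_A-R_A<0.$$

The error probability $\epsilon_s$, averaged over the binning, tends to zero.

*Probability of error:* Send the bin indices with the channel code, and give the channel decoder's output to the source decoder. Averaged over the binning, the pair of indices is exactly uniform, so the channel decoder errs with probability $\epsilon_c$. The average of $P_e$ is thus at most $\epsilon_c+\epsilon_s$, and some binning does at least as well.

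For the converse, let $V=W$ in the Markov case, and let $V$ be constant in the independent case. Either way,

$$V\text{ is a function of }W,\qquad\text{and}\qquad S_1-V-S_2. \tag{5}$$

Take a code with $n/m=b$ and $P_e\le\epsilon\le1/2$. Put $\delta=h(\epsilon)+\epsilon\log|\mathcal S_1\times\mathcal S_2|$, where $h$ is the binary entropy function. Fano's inequality gives $H(S^m|Y^n,W^m)\le m\delta$ for every $m\ge1$.

Let $X_{(t)}=(X_{1,t},X_{2,t})$ and $Y_t$ be the inputs and the output at time $t$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $Q=(T,V^m)$. For each $A$, with $Z=(S_{A^c}^m,W^m)$,

$$\begin{aligned}
m(H_A-\delta)&\le I(S_A^m;Y^n|Z)\\
&=H(Y^n|Z)-\sum_{t=1}^nH(Y_t|X_{(t)})\\
&\le\sum_{t=1}^n\big[H(Y_t|X_{A^c,t},V^m)-H(Y_t|X_{(t)})\big]\\
&=n\,I(X_{A,T};Y_T|X_{A^c,T},Q).
\end{aligned}\tag{6}$$

The first line uses $H(S_A^m|Z)=mH_A$ and the Fano bound. The second holds because $(S_A^m,Z)$ determines both codewords and the channel is memoryless. The third holds because entropy is subadditive and $Z$ determines $(X_{A^c,t},V^m)$. The last holds because $Q-X_{(T)}-Y_T$ is a Markov chain.

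Only now is the Markov chain in (5) needed. It makes $S_1^m$ and $S_2^m$ independent given $V^m$, so $X_{1,T}$ and $X_{2,T}$ are independent given $Q$. Hence (6) gives one input distribution with

$$H_A-\delta\le bI_A\qquad\text{for all }A. \tag{7}$$

The vector $(I_1,I_2,I_{12})$ is a convex combination of its values given $Q=q$. By Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^3$ is a convex combination of at most four points of that subset. We may therefore take $|\mathcal Q|\le4$ in (7). Such input distributions form a compact set on which each $I_A$ is continuous. Letting $\epsilon\to0$ along a convergent subsequence completes the proof. ∎

## VI. Compound MAC with Correlated Sources

Write $H_{k,A}$ and $I_{k,A}$ for the quantities $H_A$ and $I_A$ formed with $W_k$ and $Y_k$. Different receivers may now need different rates in (4). We therefore omit the bin indices and use the lemma only once.

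**Theorem 6.1.** For arbitrary sources and side information, the rate $b$ is achievable if some input distribution satisfies

$$H_{k,A}<bI_{k,A}\qquad\text{for all }k\text{ and }A. \tag{8}$$

*Proof.* Apply Lemma 3.1 to $(S^m,W_k^m)$ and $n$ uses of the channel to receiver $k$, with the same random codebook for every $k$. By (2),

$$\tfrac1m\log(\alpha_A\beta_A)\to H_{k,A}-bI_{k,A}<0.$$

The sum of the $K$ average error probabilities tends to zero, so some sequence of codebooks serves all the receivers. ∎

For $K=2$ this is [1, Th. 6.2]. The codewords are drawn from the input distribution alone, and the source statistics enter only through a factor of the decoding metric. The scheme is thus one of operational separation.

**Theorem 6.2.** Assume one of the following.

(a) Some $V$ is a function of each of $W_1,\dots,W_K$ and satisfies $S_1-V-S_2$.

(b) There is no multiple access interference. That is, for every $k$, $Y_k=(Y_{1,k},Y_{2,k})$ and $p(y_k|x_1,x_2)=p(y_{1,k}|x_1)p(y_{2,k}|x_2)$.

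If $b$ is achievable, then (8) holds with $\le$ in place of $<$ for an input distribution with $|\mathcal Q|\le2K$. Under (b), $Q$ can be taken constant, and then $I_{k,A}=\sum_{i\in A}I(X_i;Y_{i,k})$.

Moreover, if all the $W_k$ equal one variable $W$ with $S_1-W-S_2$, then (8) suffices for achievability by separate source and channel codes.

*Proof.* Under (a), the chain (6) holds at every receiver with the same $(Q,X_{1,T},X_{2,T})$. So (7) holds for all $k$ with one input distribution. Lemma A.1 reduces $|\mathcal Q|$ to $2K$, and compactness gives the claim.

Under (b), use (6) with $V$ constant. Removing $Q$ from the conditioning can only increase the last line, because $Q-X_{(T)}-Y_{k,T}$ is a Markov chain. Thus $H_{k,A}-\delta\le bI(X_A;Y_k|X_{A^c})$ for all $k$ and $A$, where the inputs $X_i=X_{i,T}$ may be dependent. For this channel,

$$H(Y_k|X)=\sum_iH(Y_{i,k}|X_i),\qquad H(Y_k|X_{A^c})\le\sum_{i\in A}H(Y_{i,k})+\sum_{i\notin A}H(Y_{i,k}|X_i).$$

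Hence $I(X_A;Y_k|X_{A^c})\le\sum_{i\in A}I(X_i;Y_{i,k})$, with equality for independent inputs. Replace the law of $(X_1,X_2)$ by the product of its marginals, and conclude by compactness.

For the last assertion, $H_{k,A}=\sum_{i\in A}H(S_i|W)$. The rates $R_i=H(S_i|W)+\eta$ therefore satisfy (4) at every receiver when $\eta>0$ is small. The concatenation in Section V applies, with a union bound over the receivers. ∎

**Remark 6.1.** For $K=2$ the cardinality bound is $4$, as in [1], and the three optimality results of [1] for the compound MAC follow.

- In [1, Th. 6.3], $S_1$ is independent of $(S_2,W_1)$ and $S_2$ is independent of $(S_1,W_2)$. This is (a) with $V$ constant. The entropies at receiver 1 become $H(S_1)$, $H(S_2|W_1)$ and their sum, and symmetrically at receiver 2. Only the independence of the two sources is needed for optimality.
- The setting of [1, Th. 6.4] is covered by (b).
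- The setting of [1, Th. 6.5] is (a) with $V=W_1=W_2$, and the last assertion gives informational separation.

**Remark 6.2.** We do not treat the correlation preserving bounds [1, Ths. 5.1, 6.1], or the interference and two-way channels. In fact, the converse of [1, Th. 7.1] for the interference channel fails as stated in the arXiv version.

Let $S_1,B,C$ be independent fair bits, and put $S_2=(B,C)$, $W_1=B$ and $W_2=S_1$. Let $X_1$ be a bit and $X_2=(X_2',X_2'')$ a pair of bits, with $Y_1=X_1\oplus X_2'$ and $Y_2=X_2$. For all inputs,

$$I(X_1;Y_1|X_2)\le1=I(S_1;W_2),\qquad I(X_2;Y_2|X_1)-I(X_2;Y_1|X_1)\le1=I(S_2;W_1).$$

So the strong source-channel interference conditions of [1] hold at $b=1$. Uncoded transmission delivers each source to its own receiver without error. Yet the claimed necessary condition $H(S_1,S_2|W_1)\le I(X_1,X_2;Y_1|Q)$ is violated, since the left side is $2$ and $Y_1$ is binary.

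## VII. Conclusions

We have derived the separation theorem of [1] for conditionally independent sources from Lemma 3.1 and the chain (6). The lemma bounds the error probability through products $\alpha_A\beta_A$ of a source factor and a channel factor. Separate coding amounts to writing such a product as $(\alpha_A/M_A)(M_A\beta_A)$ and making both parts small. Joint decoding only needs the product itself to be small, which is why it can serve receivers with different side information. In the converse, conditional independence of the sources serves only to make the channel inputs independent given the time-sharing variable.

## Appendix: The Cardinality Bound for the Compound MAC

With two receivers there are six constraints, so Carathéodory's theorem alone does not give $|\mathcal Q|\le4$. The following argument is the two-element case of the uncrossing method of polymatroid theory [17]. It uses one fact from linear programming [18]: a linear function that is bounded below on a nonempty polyhedron in the nonnegative orthant attains its minimum at a vertex, that is, at a point where the tight constraints have full rank.

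**Lemma A.1.** Let $\delta\ge0$. If an input distribution satisfies $H_{k,A}-\delta\le bI_{k,A}$ for all $k$ and $A$, then so does one with $|\mathcal Q|\le2K$.

*Proof.* Put $c_{k,A}(q)=bI(X_A;Y_k|X_{A^c},Q=q)\ge0$. Minimize $\sum_q\nu(q)$ over $\nu\ge0$ subject to

$$\sum_q\nu(q)c_{k,A}(q)\ge H_{k,A}-\delta\qquad\text{for all }k\text{ and }A. \tag{9}$$

Since $p(q)$ is feasible, there is an optimal vertex $\nu$ with total mass at most $1$. Let $F$ be its support. The tight constraints in (9), restricted to the coordinates in $F$, have rank $|F|$.

Each receiver contributes at most $2$ to this rank. Indeed, if all three of its constraints are tight, then by (1),

$$\sum_q\nu(q)\big[c_{k,1}(q)+c_{k,2}(q)-c_{k,12}(q)\big]=H_{k,1}+H_{k,2}-H_{k,12}-\delta\le0.$$

Every bracket is nonnegative, again by (1). So $c_{k,12}=c_{k,1}+c_{k,2}$ on $F$, and the three constraints are linearly dependent there. Hence $|F|\le2K$.

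Add the missing mass $1-\sum_q\nu(q)$ to a point of $F$, or to any point if $F$ is empty. This preserves (9) and gives the required distribution of $Q$. ∎
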